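# Sharp limits of uncoordinated step sizes for stochastic Nash equilibrium seeking in restricted strongly monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic forward–backward algorithm in $N$-agent games whose pseudogradient is strongly monotone and Lipschitz continuous with respect to the solution, with unbiased samples of bounded variance. Each agent uses its own deterministic nonincreasing step sizes. Suppose that these lie between constant multiples of $k^{-q}$ and $k^{-p}$, with $1/2<p\le q<1$. We prove that almost sure convergence with one sample per iteration is guaranteed if and only if $Np\ge(N-1)q$. The mean square error is then $\mathcal O(k^{-(Np-(N-1)q)})$, and for $N\ge3$ no larger exponent holds over the whole class. For step sizes between $a/k$ and $b/k$ and monotonicity constant $\mu$, convergence holds if $2\mu a>N-1$ and the rate $\mathcal O(1/k)$ holds if $2\mu a>N$. For $N\ge3$, neither threshold can be lowered.

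## I. Introduction

In a stochastic Nash equilibrium problem (SNEP), several agents minimize expected costs that depend on each other's decisions. The simplest solution method is the stochastic forward–backward (SFB) algorithm, in which every agent takes a proximal step along a sampled gradient of its own cost. With a common vanishing step size, it converges in strongly monotone games [2]. Franci and Grammatico [1] showed that it suffices to have strong monotonicity and Lipschitz continuity with respect to the solution. Such properties are called *restricted*.

The algorithm in [1] gives each agent its own step size, and the absence of coordination is listed among its features. The analysis, however, uses one sequence for all agents. We determine how far the convergence result extends to individual sequences.

The closest result is due to Yousefian, Nedić and Shanbhag [3], who continue the study of partially coordinated schemes in [4]. For a $\mu$-strongly monotone and $\ell$-Lipschitz pseudogradient, they prove convergence when the ratio of any two step sizes is at most $1+\beta$, with $\beta<\mu/\ell$. Local guarantees for nonuniform step sizes are given in [5], and asynchronous updates are treated in [6] under a diagonal dominance condition. In [7], individual adaptive step sizes are shown to work in variationally stable games with exact gradients, but for optimistic methods based on dual averaging or stabilization.

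We keep the SFB algorithm and put no bound on the ratios. We ask only that each sequence be nonincreasing and lie between two powers of $k$. The answer then depends on the number of agents (Table I). To our knowledge, this dependence has not been observed before.

| Step sizes | Property | Common sequence | Individual sequences |
|---|---|---|---|
| $ak^{-q}$ to $bk^{-p}$ | a.s. convergence | always | iff $Np\ge(N-1)q$ |
| $ak^{-q}$ to $bk^{-p}$ | mean square exponent | $p$ | $Np-(N-1)q$ |
| $a/k$ to $b/k$ | a.s. convergence | always | if $2\mu a>N-1$ |
| $a/k$ to $b/k$ | rate $\mathcal O(1/k)$ | if $2\mu a>1$ | if $2\mu a>N$ |

*Table I. Guarantees with one sample and nonincreasing step sizes, for $1/2<p\le q<1$. The last column is proved here, with matching examples for $N\ge3$.*

For restricted strongly monotone and restricted Lipschitz games with bounded variance, our contributions are as follows.

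- We prove the guarantees in the last column of Table I, including the boundary case $Np=(N-1)q$.
- If $Np<(N-1)q$, we construct a game in which the SFB algorithm almost surely fails to converge. The step sizes are nonincreasing, not summable and square summable. They differ by at most a factor of two, and they coincide outside a set of iterations of density zero. Three agents suffice.
- For $N\ge3$, we show that the exponent and the two thresholds in Table I cannot be improved over the class.
- With $\lceil k^s\rceil$ samples at iteration $k$, we show that the exact condition becomes $Np+s\ge(N-1)q$.

### A. Notation and preliminaries

Standing Assumptions are always in force, while Assumptions are used only where invoked. The Euclidean norm is $\|\cdot\|$, the componentwise positive part is $[\cdot]_+$, and $\operatorname{prox}_g(v)=\operatorname{argmin}_u\{g(u)+\frac12\|u-v\|^2\}$. The letters $c,C$ denote positive constants that may change between lines. We write $u\asymp v$ if $cv\le u\le Cv$. For step sizes $\gamma_1^k,\dots,\gamma_N^k$, we set
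$$\bar\gamma_k=\max_i\gamma_i^k,\qquad \underline\gamma_k=\min_i\gamma_i^k,\qquad \Pi_k=\prod_i\gamma_i^k .$$

## II. Stochastic Nash equilibrium problem

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize
$$\mathbb J_i(x_i,x_{-i})=\mathbb E[f_i(x_i,x_{-i},\xi_i)]+g_i(x_i).$$
A stochastic Nash equilibrium (SNE) is a point of $\Omega=\prod_i\Omega_i$ at which no agent can lower its cost unilaterally.

**Standing Assumption 1.** Each $g_i$ is lower semicontinuous and convex, with nonempty compact domain $\Omega_i$. Each $f_i$ is integrable in $\xi_i$. In $x_i$ it is convex, continuously differentiable and Lipschitz on $\Omega_i$, with an integrable Lipschitz constant.

The pseudogradient is $\mathbb F(x)=(\mathbb E[\nabla_{x_i}f_i(x,\xi_i)])_{i=1}^N$. Every SNE $x^*$ satisfies
$$x_i^*=\operatorname{prox}_{\gamma g_i}\big(x_i^*-\gamma\mathbb F_i(x^*)\big)\quad\text{for all } i \text{ and all }\gamma>0. \tag{1}$$

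**Standing Assumption 2 (Restricted strong monotonicity and Lipschitz continuity).** There are a SNE $x^*$ and constants $0<\mu\le\ell$ such that, for all $x\in\Omega$,
$$\langle\mathbb F(x)-\mathbb F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad \|\mathbb F(x)-\mathbb F(x^*)\|\le\ell\|x-x^*\|.$$

In particular, the SNE is unique.

## III. Uncoordinated forward–backward algorithm with one sample

**Algorithm 1.** Start from $x^1\in\Omega$. At iteration $k\ge1$, agent $i$ computes
$$x_i^{k+1}=\operatorname{prox}_{\gamma_i^kg_i}\big(x_i^k-\gamma_i^k\hat F_i^k\big),$$
where $\hat F_i^k$ is the average of $\nabla_{x_i}f_i(x^k,\cdot)$ over $S^k$ new independent samples.

We scale $g_i$ by the step size, as (1) requires. This factor is not displayed in [1]. It has no effect when $g_i$ is an indicator function, as in all our examples.

Let $\epsilon^k=\hat F^k-\mathbb F(x^k)$, and let $\mathcal F^k$ be the history before the samples of iteration $k$ are drawn.

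**Standing Assumption 3 (Zero mean and bounded variance).** For some $\sigma$ and all $k$, a.s., $\mathbb E[\epsilon^k|\mathcal F^k]=0$ and $\mathbb E[\|\epsilon^k\|^2|\mathcal F^k]\le\sigma^2/S^k$.

In this section, $S^k=1$.

**Assumption 1 (Uncoordinated step sizes).** Each sequence $(\gamma_i^k)_k$ is deterministic, positive and nonincreasing. For some $a,b>0$ and $1/2<p\le q\le1$,
$$ak^{-q}\le\gamma_i^k\le bk^{-p}\quad\text{for all } i\text{ and all large } k.$$

Each such sequence satisfies the vanishing step size condition [1, Assumption 2].

### A. Polynomially decaying step sizes

Let
$$\alpha=Np-(N-1)q .$$

**Theorem 1.** Let Assumption 1 hold with $q<1$, and let $\theta=\mu/(12\ell)$. Then
$$\mathbb E\|x^k-x^*\|^2=\mathcal O\big(k^{-\alpha-\theta(N-1)(q-p)}\big).$$
If $\alpha\ge0$, then $x^k\to x^*$ a.s.

*Proof.* See Appendix B. ∎

For the converse, let $N\ge3$, $0<\mu\le1/2$ and $M>0$, and read indices modulo $N$. Let $g_i$ be the indicator function of $\Omega_i=[0,1]$, let the $\xi_i$ be independent standard normal variables, and set
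$$f_i(x,\xi_i)=\frac\mu2x_i^2+x_i\Big(\sum_{j\notin\{i-1,i\}}x_j-[x_{i-1}-Mx_{i-2}]_++\xi_i\Big). \tag{2}$$
The pseudogradient is
$$\mathbb F_i(x)=\mu x_i+\sum_{j\notin\{i-1,i\}}x_j-[x_{i-1}-Mx_{i-2}]_+ .$$
It is globally Lipschitz and positively homogeneous. For $x\in\mathbb R_+^N$,
$$\langle\mathbb F(x),x\rangle\ge\mu\|x\|^2+\sum_ix_i(x_{i+1}-x_{i-1})=\mu\|x\|^2,\qquad |\mathbb F_i(x)|\le\sum_jx_j .$$
Hence the Standing Assumptions hold with $x^*=0$, $\ell=N$ and $\sigma^2=N$, for every $M$.

**Theorem 2.** Let $N\ge3$, $1/2<p<q<1$ and $0<\mu\le1/20$, and set $\alpha_\mu=\alpha+10N\mu(q-p)$. There are $M>0$ and step sizes satisfying Assumption 1 for which the following holds in game (2), from every initial point.

1. If $\alpha_\mu<0$, then a.s. $\|x^k-x^*\|_\infty=1$ for infinitely many $k$.
2. If $\alpha\ge0$, then $\limsup_k k^{\alpha_\mu}\,\mathbb E\|x^k-x^*\|^2>0$.

Moreover, $\bar\gamma_k\le2\underline\gamma_k$ for all $k$, and $\bar\gamma_k=\underline\gamma_k$ outside a set of density zero.

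*Proof.* See Appendix C. ∎

**Corollary 1.** Fix $N\ge2$ and $1/2<p\le q<1$. Algorithm 1 converges a.s. to the SNE, for all games satisfying the Standing Assumptions and all step sizes satisfying Assumption 1, if and only if $\alpha\ge0$.

*Proof.* Sufficiency is Theorem 1. If $\alpha<0$, then $N\ge3$ and $p<q$, so Theorem 2 applies with $\mu$ small. ∎

**Remark 1.** Since $\ell=N$ in game (2), the two theorems also match in their dependence on the condition number. For fixed $N\ge3$, $\alpha\ge0$ and small $\mu/\ell$, the best mean square exponent exceeds $\alpha$ by an amount of order $(q-p)\mu/\ell$.

### B. Harmonic step sizes

With a common step size $a/k$, the classical condition for the rate $\mathcal O(1/k)$ is $2\mu a>1$ [8]. Without coordination, the required constant is $N$ times larger.

**Theorem 3.** Consider Assumption 1 with $p=q=1$, and write $\nu=2\mu a$.

1. If $\nu>N$, then $\mathbb E\|x^k-x^*\|^2=\mathcal O(1/k)$. If $\nu<N$, then $\mathbb E\|x^k-x^*\|^2=\mathcal O(k^{N-1-\nu})$. If $\nu>N-1$, then $x^k\to x^*$ a.s.
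2. Let $N\ge3$, $\varepsilon>0$ and $\nu\in(0,N)\setminus\{N-1\}$. There are a game of the form (2) and step sizes satisfying this assumption, with $2\mu a=\nu$ and $\bar\gamma_k\le(1+\varepsilon)\underline\gamma_k$, such that from every initial point:
   - if $\nu<N-1$, then a.s. $\|x^k-x^*\|_\infty=1$ for infinitely many $k$;
   - if $\nu>N-1$, then $\limsup_kk^{\nu-N+1+\varepsilon}\,\mathbb E\|x^k-x^*\|^2=\infty$.

*Proof.* See Appendix D. ∎

**Remark 2.** The proof of [3, Proposition 1] uses monotonicity and Lipschitz continuity only at $x^*$, so its ratio condition is sufficient in our setting too. For $\nu=1$, the nonconvergent example of Appendix D has $\bar\gamma_k/\underline\gamma_k\le1+\pi N^2\mu/\ell$. Thus, for restricted games with fixed $N\ge3$, the order $\mu/\ell$ in that condition is optimal even for nonincreasing step sizes.

## IV. Convergence with many samples

Increasing the batch size, as in [1, Section IV], shifts the threshold but does not remove it.

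**Theorem 4.** Let $S^k=\lceil k^s\rceil$ with $s\ge0$. Then Theorems 1 and 2 and Corollary 1 hold with
$$\alpha=Np-(N-1)q+s. \tag{3}$$

*Proof.* Appendices B and C are written for general $s$. The proof of Corollary 1 is unchanged. ∎

**Remark 3.** If $p<q<1$, no fixed polynomial batch size guarantees convergence for every number of agents.

## V. Illustrative example

Take $p=0.55$, $q=0.95$ and one sample. With two agents, the algorithm always converges. With three agents, $\alpha=-0.25$, and Theorem 2 gives almost sure nonconvergence with $\mu=0.02$. With $k^2$ samples per iteration, convergence is guaranteed exactly when $N\le7$.

The mechanism is a form of parametric resonance, acting on a cyclic interaction reminiscent of [9]. In game (2), the error is passed from agent $1$ to agent $2$, then to agent $3$, and so on. Along the way, the weighted distance $\sum_ix_i^2/\gamma_i$ is nearly conserved. Each agent halves its step size when it holds the whole error, which doubles this distance. After one round, every step size has been halved once, while the weighted distance has doubled $N$ times. Hence $\|x\|^2$ has grown by almost $2^{N-1}$. Lowering the step sizes from $k^{-p}$ to $k^{-q}$ in this way multiplies a squared sampling error of order $k^{-p}$ by almost $k^{(N-1)(q-p)}$.

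**Remark 4.** This growth relies on monotonicity being only restricted. Let $\mathbb F$ be continuously differentiable, $\mu$-strongly monotone and $\ell$-Lipschitz on the whole space. Consider the unconstrained flow $\dot x=-D(t)\mathbb F(x)$, with $D(t)$ positive, diagonal and nonincreasing. The Krasovskii function $\mathbb F^\top D\mathbb F$ is nonincreasing along this flow. Hence, while $D$ decreases from $I$ to $I/R$, the squared distance to the solution grows by at most $(\ell/\mu)^2R$, for every $N$. In game (2), it grows almost like $R^{N-1}$.

## VI. Conclusion

Under restricted strong monotonicity, the freedom that agents have in choosing nonincreasing step sizes shrinks with their number. With one sample and $1/2<p\le q<1$, the exact condition is $q/p\le N/(N-1)$. For harmonic step sizes and $N\ge3$, the thresholds on $2\mu a$ are $N-1$ for convergence and $N$ for the rate $\mathcal O(1/k)$. We have not settled what happens exactly at these two thresholds, or whether our rates are tight for two agents. Our examples have their equilibrium on the boundary of the feasible set, and their step sizes are tailored to the game.

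## Appendix A. Auxiliary results

In the appendices, $S^k=\lceil k^s\rceil$, $\alpha$ is given by (3), and $e^k=x^k-x^*$. We use three standard facts; see [10] for the first two.

- **(F1)** Suppose $W_k\ge0$ and $\mathbb E[W_{k+1}|\mathcal F^k]\le W_k+c_k$ for $j\le k<j'$, with deterministic $c_k\ge0$. Then $\mathbb P(\max_{j\le k\le j'}W_k\ge u)\le(\mathbb EW_j+\sum_kc_k)/u$. This is the maximal inequality for the supermartingale $W_k+\sum_{k\le l<j'}c_l$.
- **(F2)** If each event in an adapted sequence has conditional probability at least $c>0$ given the past, then a.s. infinitely many of them occur.
- **(F3)** If $\epsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma$ invertible and $A=-A$, then $\mathbb P(\epsilon-h\in A)\ge e^{-h^\top\Sigma^{-1}h/2}\,\mathbb P(\epsilon\in A)$. Indeed, the left side equals $e^{-h^\top\Sigma^{-1}h/2}\,\mathbb E[\mathbf 1_A(\epsilon)\cosh(h^\top\Sigma^{-1}\epsilon)]$.

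**Lemma 1.** For deterministic weights $w_i\in[0,1]$,
$$\begin{aligned}\mathbb E\Big[\sum_i\frac{w_i}{\gamma_i^k}\|e_i^{k+1}\|^2\Big|\mathcal F^k\Big]\le{}&\sum_i\frac{w_i}{\gamma_i^k}\|e_i^k\|^2-(2\mu-\ell^2\bar\gamma_k)\|e^k\|^2+\sigma^2\bar\gamma_kk^{-s}\\&+2\ell\|e^k\|\Big(\sum_i(1-w_i)^2\|e_i^k\|^2\Big)^{1/2}.\end{aligned}$$

*Proof.* Let $\Delta=\mathbb F(x^k)-\mathbb F(x^*)$. By (1) and nonexpansiveness of the proximal operator,
$$\|e_i^{k+1}\|\le\|e_i^k-\gamma_i^k(\Delta_i+\epsilon_i^k)\|. \tag{4}$$
Square, take conditional expectations, multiply by $w_i/\gamma_i^k$ and sum over $i$. The cross term is $-2\langle\Delta,e^k\rangle+2\sum_i(1-w_i)\langle\Delta_i,e_i^k\rangle$. Standing Assumptions 2 and 3 and the Cauchy–Schwarz inequality give the claim. ∎

**Lemma 2.** Let Assumption 1 hold, and set $V_k=\sum_i\|e_i^k\|^2/\gamma_i^k$ and $W_k=\Pi_kV_k$. For large $k$,
$$\mathbb E[W_{k+1}|\mathcal F^k]\le\big(1-(2\mu-\ell^2\bar\gamma_k)\underline\gamma_k\big)W_k+\sigma^2\Pi_k\bar\gamma_k. \tag{5}$$
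If $\bar\gamma_k\mathbb EV_k=\mathcal O(k^{-\delta})$ for some $\delta>0$, then $x^k\to x^*$ a.s.

*Proof.* The coefficient of $\|e_i^k\|^2$ in $W_k$ is $\prod_{j\ne i}\gamma_j^k$, which is nonincreasing in $k$. So (5) follows from Lemma 1 with $w_i=1$ and from $\|e^k\|^2\ge\underline\gamma_kV_k$.

Partition the large integers into the intervals $I_j=\{k:2^{-j-1}<\Pi_k\le2^{-j}\}$, discarding the empty ones. The first element of $I_j$ satisfies $k_j\ge c\,2^{j/(Nq)}$. On $I_j$, both $\Pi_k$ and each step size change by at most a factor of two. In particular, $\|e^k\|^2\le\bar\gamma_kV_k\le2\bar\gamma_{k_j}W_k/\Pi_{k_j}$ there. By (5) and (F1), for $u>0$,
$$\mathbb P\Big(\max_{k\in I_j}\|e^k\|^2\ge u\Big)\le\frac2u\Big(\bar\gamma_{k_j}\mathbb EV_{k_j}+2\sigma^2\sum_{k\in I_j}\bar\gamma_k^2\Big).$$
This is summable in $j$, because $k_j$ grows at least geometrically and $p>1/2$. The Borel–Cantelli lemma concludes the proof. ∎

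For the lower bounds we use projected flows on $\mathbb R_+^N$. Let $\mathbb F$ be the pseudogradient of game (2). Let $D(t)=\operatorname{diag}(d_i(t))$ be right continuous and piecewise constant on $[0,T]$, with finitely many jumps and entries in $(0,1]$. Consider
$$\dot x_i=\begin{cases}-d_i(t)\mathbb F_i(x),&x_i>0,\\ [-d_i(t)\mathbb F_i(x)]_+,&x_i=0.\end{cases} \tag{6}$$
Equivalently, $x=\Gamma\big(x(0)-\int_0^\cdot D\mathbb F(x)\big)$, where $\Gamma(y)(t)=y(t)+\sup_{u\le t}[-y(u)]_+$ is the componentwise Skorokhod map; see [11] for this viewpoint. Since $\Gamma$ is Lipschitz in the supremum norm, solutions exist and are unique. They satisfy $\|\dot x\|\le N\|x\|$ for every $M$.

**Lemma 3.** For $\tau\in(0,1]$ and $n=\lceil T/\tau\rceil$, consider the recursion
$$y^{l+1}=[y^l-\tau D(l\tau)(\mathbb F(y^l)+\epsilon^l)]_+,\qquad 0\le l<n,$$
with $y^0\in\mathbb R_+^N$, and set $|\epsilon|_*=\max_{m\le n}\|\sum_{l<m}\tau D(l\tau)\epsilon^l\|$. There is $C_0$, independent of $\tau$, such that for all $l\le n$:

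1. the solution of (6) with $x(0)=y^0$ satisfies $\|y^l-x(\min\{l\tau,T\})\|\le C_0(\tau\|y^0\|+|\epsilon|_*)$;
2. a second sequence $\hat y$, driven by errors $\hat\epsilon$, satisfies $\|y^l-\hat y^l\|\le C_0(\|y^0-\hat y^0\|+|\epsilon-\hat\epsilon|_*)$.

*Proof.* The piecewise constant interpolation of $y$ is the image under $\Gamma$ of that of $y^0-\sum_{l<m}\tau D(l\tau)(\mathbb F(y^l)+\epsilon^l)$. The Riemann sums of $D(t)\mathbb F(x(t))$ differ from the corresponding integrals by $\mathcal O(\tau\|y^0\|)$. Both claims follow from Lipschitz continuity of $\Gamma$ and $\mathbb F$ and the discrete Gronwall inequality. ∎

## Appendix B. Proof of Theorem 1

The function $W_k$ alone would give the exponent $\alpha$. To improve on it, and so cover $\alpha=0$, we use a family of weights. For $X\in\mathbb R_+^N$, positive step sizes $\gamma=(\gamma_i)$ and $t>0$, let
$$w_i=\min\{1,(\gamma_i/t)^{2\theta}\},\qquad L(t)=\sum_i\frac{w_iX_i}{\gamma_i},$$
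$$\Psi(X,\gamma)=\max_{t>0}t^\theta L(t)=\max_{t>0}\sum_iX_i\gamma_i^{\theta-1}e^{-\theta|\ln(t/\gamma_i)|}. \tag{7}$$
The maximum is attained at some $t\le\max_i\gamma_i$, and
$$\max_iX_i\gamma_i^{\theta-1}\le\Psi(X,\gamma)\le\sum_iX_i\gamma_i^{\theta-1}. \tag{8}$$
Set $X_i^k=\mathbb E\|e_i^k\|^2$, $E_k=\sum_iX_i^k$ and $\Phi_k=\Pi_k^{1-\theta}\Psi(X^k,\gamma^k)$.

*Step 1: decreasing a step size.* Replace $\gamma_i$ by $\gamma_i/\rho$, with $\rho\ge1$. Compare the new sum in (7) at $t$ with the old sum at $\rho t$. The $i$-th term is multiplied by $\rho^{1-\theta}$, and every other term by at most $\rho^\theta\le\rho^{1-\theta}$. Hence $(\prod_j\gamma_j)^{1-\theta}\Psi$ does not increase. Applying this to each agent gives
$$\Phi_{k+1}\le\Pi_k^{1-\theta}\Psi(X^{k+1},\gamma^k). \tag{9}$$

*Step 2: one iteration.* We claim that, for large $k$,
$$E_k\ge4\sigma^2\bar\gamma_kk^{-s}/\mu\quad\Longrightarrow\quad\Psi(X^{k+1},\gamma^k)\le(1-\mu\underline\gamma_k/2)\,\Psi(X^k,\gamma^k). \tag{10}$$
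Fix $t\le\bar\gamma_k$. Let $L$ and $L^+$ be the values of $L(t)$ at $(X^k,\gamma^k)$ and $(X^{k+1},\gamma^k)$.

If $\gamma_i^k=te^{-u}$ with $u>0$, then
$$\gamma_i^k(1-w_i)^2/w_i=4te^{-u}\sinh^2(\theta u)\le4\theta^2t,$$
because $\sinh(\theta u)\le2\theta\sinh(u/2)\le\theta e^{u/2}$. Therefore $\sum_i(1-w_i)^2X_i^k\le4\theta^2tL$. Take expectations in Lemma 1 and use the Cauchy–Schwarz inequality. Once $\ell^2\bar\gamma_k\le\mu/4$, the hypothesis in (10) gives
$$L^+\le L-\tfrac32\mu E_k+\tfrac13\mu\sqrt{E_k\,tL}. \tag{11}$$

If $tL\le8E_k$, then (11) yields $L^+\le L-\mu E_k/2\le(1-\mu\underline\gamma_k/2)L$.

If $tL>8E_k$, the agents with $\gamma_i^k\ge t/2$ contribute at most $2E_k/t<L/4$ to $L$. Halving $t$ multiplies their terms in (7) by at least $2^{-\theta}$, and all other terms by $2^\theta$. Thus
$$\Psi(X^k,\gamma^k)\ge\big(\tfrac342^\theta+\tfrac142^{-\theta}\big)t^\theta L\ge2^{\theta/2}t^\theta L.$$
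Moreover, (11) gives $L^+\le(1+\mu\bar\gamma_k)L$. For large $k$, we have $2^{-\theta/2}(1+\mu\bar\gamma_k)\le1-\mu\underline\gamma_k/2$.

In both cases $t^\theta L^+\le(1-\mu\underline\gamma_k/2)\Psi(X^k,\gamma^k)$, which proves (10).

*Step 3: the rate.* Let $\omega=(N-1)(1-\theta)$ and $\beta=p+s+p\omega$. By (8),
$$\underline\gamma_k^{\omega}E_k/N\le\Phi_k\le\bar\gamma_k^{\omega}E_k .$$
If the hypothesis in (10) fails, then (4) gives
$$E_{k+1}\le(1+\ell\bar\gamma_k)^2E_k+\sigma^2\bar\gamma_k^2k^{-s}=\mathcal O(k^{-p-s}).$$
Together with (9) and (10), this shows that for large $k$
$$\Phi_{k+1}\le\max\big\{(1-\mu ak^{-q}/2)\Phi_k,\ C(k+1)^{-\beta}\big\}.$$
Since $q<1$, eventually $(1-\mu ak^{-q}/2)k^{-\beta}\le(k+1)^{-\beta}$. By induction, $\Phi_k=\mathcal O(k^{-\beta})$. Hence $E_k=\mathcal O(k^{-(\beta-q\omega)})$, and $\beta-q\omega=\alpha+\theta(N-1)(q-p)$.

*Step 4: almost sure convergence.* By (8) and $\Pi_k\ge\bar\gamma_k\underline\gamma_k^{N-1}$,
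$$\bar\gamma_k\mathbb EV_k\le N(\bar\gamma_k/\underline\gamma_k)^\theta\,\underline\gamma_k^{-\omega}\,\Phi_k=\mathcal O\big(k^{-\alpha-\theta(N-2)(q-p)}\big).$$
If $\alpha\ge0$, this is a negative power of $k$, because $\alpha=0$ forces $N\ge3$ and $p<q$. Lemma 2 applies. ∎

## Appendix C. Proof of Theorem 2

We first construct one round of amplification for the flow (6). We then show that the sampling error starts a sequence of such rounds with probability bounded away from zero.

### A. One round

Fix $r\in(1,2]$ and $\mu\in(0,1/2]$. Let $v\in\mathbb R_+^N$ be the unit vector with $v_N=v_1=1/\sqrt2$. We define a reference path $z$, with $z(0)=v$, and a matrix $D(t)$ in stages $j=0,\dots,N$.

In stage $j$, we set $d_i=1/r$ for $1\le i\le j$ and $d_i=1$ for $j<i\le N$. The path is supported on the coordinates $j$ and $j+1$ (modulo $N$) and solves
$$\dot z_j=-d_j(\mu z_j+z_{j+1}),\qquad \dot z_{j+1}=-d_{j+1}(\mu z_{j+1}-z_j). \tag{12}$$
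Stage $j<N$ ends at the time $t_{j+1}$ when $z_j$ reaches zero. Stage $N$ ends at the time $T$ when $z_N=z_1$.

Write $(z_j/\sqrt{d_j},\,z_{j+1}/\sqrt{d_{j+1}})=R(\cos\vartheta,\sin\vartheta)$. For $\vartheta\in[0,\pi/2]$,
$$\dot\vartheta=\sqrt{d_jd_{j+1}}+\mu(d_j-d_{j+1})\sin\vartheta\cos\vartheta\in[1/r,1],$$
$$-\dot R/R=\mu(d_j\cos^2\vartheta+d_{j+1}\sin^2\vartheta)\in[\mu/r,\mu].$$
The first inclusion uses $r^{-1/2}-(1-1/r)/4\ge1/r$. The total angle covered is $N\pi/2$, so
$$N\pi/2\le T\le rN\pi/2. \tag{13}$$

At each of the $N$ times $t_j$, the path lies on the $j$-th axis and $d_j$ is divided by $r$, so $R^2$ is multiplied by $r$. Also, $R(0)=1$ and $R(T)^2=r\|z(T)\|^2$. Therefore $z(T)=Av$, where
$$r^\lambda<A^2<r^{\lambda'},\qquad \lambda=N-1-\frac{2\mu T}{\ln r},\qquad\lambda'=N-1-\frac{2\mu T}{r\ln r}. \tag{14}$$
The inequalities are strict because the decay rate of $R$ is $\mu$ in the first stage and $\mu/r$ in the last.

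Extend $z$ slightly beyond $[0,T]$ using the first and last linear systems. The last is the first slowed down by the factor $r$, so
$$z(T+\varphi)=Az(\varphi/r)\quad\text{for small }|\varphi|. \tag{15}$$
This contraction of timing errors lets a schedule fixed in advance stay synchronized with the iterates.

**Lemma 4.** There are $M>0$, $\delta\in(0,1/2)$ and a cone $\mathcal C\subset\mathbb R_+^N\setminus\{0\}$ with the following properties. The cone contains every $y\in\mathbb R_+^N$ with $\|y-v\|\le\delta$. If $x$ solves (6) with $x(0)\in\mathcal C$, and $y\in\mathbb R_+^N$ satisfies $\|y-x(T)\|\le\delta\|x(0)\|$, then
$$y\in\mathcal C,\qquad r^\lambda\|x(0)\|^2\le\|y\|^2\le r^{\lambda'}\|x(0)\|^2 .$$

*Proof.* Let $\eta>0$ be small and $M=\eta^{-2}$. In this proof, constants depend only on $N,r,\mu$. We say that $x$ has *lead* $\varphi$ and *amplitude* $\rho>0$ at time $t$ if $x(t)=\rho z(t+\varphi)$. We call $[t_j-3\eta,t_j+3\eta]$ the $j$-th *window*.

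*Between windows.* Let $t$ be in stage $j$ and outside the windows, and let $|\varphi|\le2\eta$. The point $z=z(t+\varphi)$ has support $\{j,j+1\}$ and $z_j\ge c\eta$. Thus $Mz_j\ge z_{j+1}$ for small $\eta$, and
$$\mathbb F_j(z)=\mu z_j+z_{j+1},\qquad\mathbb F_{j+1}(z)=\mu z_{j+1}-z_j,\qquad\mathbb F_i(z)\ge z_j\ \text{ for } i\notin\{j,j+1\}. \tag{16}$$
So $\rho z(t+\varphi)$ solves (6). By uniqueness, lead and amplitude are constant between windows.

*Across a window.* Suppose that $x$ enters the $j$-th window with lead $|\varphi|\le3\eta/2$. By homogeneity, take the amplitude to be $1$. Since $\|\dot x\|\le N\|x\|$, throughout the window $x_j=z_j(t_j)+\mathcal O(\eta)$ and all other coordinates are $\mathcal O(\eta)$. Therefore
$$\mathbb F_i(x)=x_j+\mathcal O(\eta)>0\quad\text{for } i\notin\{j,j+1\},$$
and the coordinates outside $\{j-1,j,j+1\}$ remain zero.

Let $P=x_{j-1}/x_j$ and $Q=x_{j+1}/x_j$. The coefficients $d_{j-1}$ and $d_{j+1}$ are constant in the window. By (12), initially $P=d_{j-1}(3\eta-\varphi)+\mathcal O(\eta^2)$ and $Q=0$. While $P>0$, we have $\dot P=-d_{j-1}+\mathcal O(\eta)$. So $P$ reaches zero at a time
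$$t^*=t_j-\varphi+\mathcal O(\eta^2)$$
and stays there for the rest of the window.

Up to time $t^*-C\eta^2$, we have $MP\ge1$, hence $\mathbb F_{j+1}(x)\ge0$ and $Q=0$. Since $\dot Q=\mathcal O(1)$, it follows that $Q(t^*)=\mathcal O(\eta^2)$. After $t^*$, we have $\mathbb F_{j+1}(x)=\mu x_{j+1}-x_j$, hence $\dot Q=d_{j+1}+\mathcal O(\eta)$.

At the end of the window, $x$ therefore has support $\{j,j+1\}$ and $Q=d_{j+1}(3\eta+\varphi)+\mathcal O(\eta^2)$. Along $z$, the same ratio vanishes at $t_j$ and has derivative $d_{j+1}+\mathcal O(u)$ at $t_j+u$. So $x$ leaves the window with lead $\varphi+\mathcal O(\eta^2)$ and amplitude $1+\mathcal O(\eta)$.

*The cone.* Define
$$\mathcal C=\big\{\rho(z(\varphi)+w):\ \rho>0,\ |\varphi|\le\eta,\ w\in\mathbb R_+^N,\ w_1=w_N=0,\ \|w\|\le\delta_0\big\},$$
where $\delta_0\le\eta^2$ is chosen small after $\eta$. This cone contains a neighborhood of $v$ in $\mathbb R_+^N$.

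Let $x(0)=z(\varphi)+w$ be as in this definition. By (16) and continuity, $\mathbb F_i\ge1/2$ near $z(\varphi)$ for all $i\notin\{1,N\}$. For small $\delta_0$, these coordinates thus vanish within time $2\delta_0$. At that time, $x$ has lead $\varphi+\mathcal O(\eta^2)$ and amplitude $1+\mathcal O(\eta)$. After the $N$ windows, (15) gives
$$x(T)=(1+\mathcal O(\eta))\,A\,z(\varphi'/r),\qquad|\varphi'|\le\eta+\mathcal O(\eta^2).$$
For small $\eta$, we have $|\varphi'|/r\le\eta(1+1/r)/2<\eta$. These endpoints thus lie in a compact subset of the interior of $\mathcal C$ relative to $\mathbb R_+^N$. Also, $\|x(T)\|/\|x(0)\|=A(1+\mathcal O(\eta))$. The strict inequalities in (14) and homogeneity now give a suitable $\delta$. ∎

### B. Amplification of the sampling error

Fix $M$ as in Lemma 4. A *burst* with base $\tau$ and $n$ rounds is the following deterministic schedule.

- First, all agents use the step size $\tau$ for $n_0=\lceil1/\tau\rceil$ iterations.
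- Then, for $m=0,\dots,n-1$, round $m$ has $\lceil T/\tau_m\rceil$ iterations, where $\tau_m=\tau r^{-m}$. Its iterations $l=0,1,\dots$ use the step sizes $\tau_md_i(l\tau_m)$.

During a burst, the step sizes are nonincreasing, at least $\tau_n=\tau r^{-n}$, and within a factor $r$ of each other.

Let $y$ start from the same point as $x$ at the beginning of a burst and use the same errors, but with projection onto $\mathbb R_+^N$ instead of $[0,1]^N$. The two sequences agree until a coordinate of $y$ first exceeds $1$. At that iteration, $\|x\|_\infty=1$.

**Lemma 5.** Let $\lambda>-1$ and $B>0$. There are $c_1,C_1,\tau_*>0$ such that the following holds for all $n$, $S\ge1$ and $\tau\le\tau_*$. Suppose that a burst starts from a point with $\|x\|^2\le B\tau/S$, and that its batch sizes lie in $[S,2S]$. Then, with conditional probability at least $c_1$,
$$\|y\|^2\ge\frac\tau Sr^{\lambda n}\ \text{ at its end},\qquad\|y\|^2\le C_1\frac\tau Sr^{n\max\{\lambda',0\}}\ \text{ throughout}. \tag{17}$$

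*Proof.* Let $\rho=\sqrt{\tau/S}$. Let $C_0$ be valid in Lemma 3 both for a round and for $D=I$ on $[0,1]$. Choose $\tau_*\le1$ and $\delta_1>0$ with $C_0(\tau_*+2\delta_1)\le\delta$. Let $H\ge2$ be a large constant, with $\delta_1H\ge\sqrt B$.

For the first $n_0$ iterations, set
$$\hat y^l=\frac l{n_0}H\rho v,\qquad h^l=-\mathbb F(\hat y^l)-\frac{H\rho}{n_0\tau}v .$$
Then $\hat y$ solves the recursion with errors $h$, and $\|h^l\|\le(N+1)H\rho$. Set $h=0$ during the rounds.

Let $\mathcal A$ be the symmetric set of error sequences with $|\cdot|_*\le\delta_1H\rho$ in the first part and $|\cdot|_*\le\delta_1H\rho\,r^{\lambda m/2}$ in each round $m$. The weighted error sum has second moment at most $C\rho^2$ in the first part and $C\rho^2r^{-m}$ in round $m$. Doob's inequality gives
$$\mathbb P(\epsilon\notin\mathcal A)\le\frac C{\delta_1^2H^2}\Big(1+\sum_{m\ge0}r^{-(1+\lambda)m}\Big)\le\frac12$$
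for $H$ large. The errors are independent Gaussian vectors with covariance $I/S^k$. Since $S^k\le2S$ and $n_0\tau\le2$, (F3) yields
$$\mathbb P(\epsilon-h\in\mathcal A)\ge\tfrac12e^{-2(N+1)^2H^2}=:c_1 .$$

On this event, the second part of Lemma 3 gives $\|y^l-\hat y^l\|\le C_0(\sqrt B+\delta_1H)\rho\le\delta H\rho$. So the first round starts in $\mathcal C$, with norm between $H\rho/2$ and $2H\rho$.

Suppose that round $m$ starts at a point $y\in\mathcal C$ with $\|y\|\ge H\rho\,r^{\lambda m/2}/2$. By the first part of Lemma 3, its iterates stay within $C_0(\tau_*+2\delta_1)\|y\|\le\delta\|y\|$ of the flow. By Lemma 4, the round ends in $\mathcal C$, and the squared norm is multiplied by a factor in $[r^\lambda,r^{\lambda'}]$. Within the round, the norm is at most $(e^{NT}+\delta)\|y\|$. Induction on $m$ gives (17). ∎

### C. The step size sequences

When all agents use the same step size $\gamma\le\mu/N^2$, Lemma 1 gives
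$$\mathbb E[\|x^{k+1}\|^2|\mathcal F^k]\le(1-\mu\gamma)\|x^k\|^2+N\gamma^2k^{-s}. \tag{18}$$

Take $r=2$. By (13), (14) and $\mu\le1/20$,
$$0<N-1-10N\mu\le\lambda<\lambda'<N-1 .$$
Starting from a small $\tau^{(1)}>0$, define
$$K_j=\lceil(\tau^{(j)})^{-1/p}\rceil,\qquad n_j=\lfloor(q-p)\log_2K_j\rfloor,\qquad\tau^{(j+1)}=2^{-n_j}\tau^{(j)} .$$
All agents use $\tau^{(1)}$ before iteration $K_1$. At iteration $K_j$, they start a burst with base $\tau^{(j)}$ and $n_j$ rounds. They then use $\tau^{(j+1)}$ until iteration $K_{j+1}$.

We have $\tau^{(j)}\asymp K_j^{-p}$, $\tau^{(j+1)}\asymp K_j^{-q}$ and $K_{j+1}\asymp K_j^{q/p}$. Burst $j$ lasts $\mathcal O(K_j^q)$ iterations. So, for small $\tau^{(1)}$, it ends before iteration $2K_j\le K_{j+1}/2$, and its batch sizes lie in $[S_j,2S_j]$, where $S_j=S^{K_j}$. These estimates give Assumption 1. They also show that only $\mathcal O(k^q)$ of the first $k$ iterations belong to bursts.

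The common step size $\tau^{(j)}$ is used on $[K_j/2,K_j)$. By (18) and $\|x\|^2\le N$,
$$\mathbb E\big[\|x^{K_j}\|^2\,\big|\,\mathcal F^{\lceil K_j/2\rceil}\big]\le Ne^{-cK_j^{1-p}}+C\tau^{(j)}K_j^{-s}\le\frac{B\tau^{(j)}}{2S_j},$$
with $B$ independent of $j$ and of $\tau^{(1)}$. By Markov's inequality and Lemma 5, burst $j$ satisfies (17) with probability at least $c_1/2$, given the history up to the end of the previous burst. In that case, at its end,
$$\|y\|^2\ge cK_j^{-p-s+\lambda(q-p)}\ge cK_j^{-\alpha_\mu}. \tag{19}$$

If $\alpha_\mu<0$, the right side exceeds $N$ for large $j$. Then $y$ leaves $[0,1]^N$, so $\|x^k\|_\infty=1$ at some point of the burst. By (F2), this happens infinitely often a.s.

If $\alpha\ge0$, the upper bound in (17) is $\mathcal O(K_j^{-p-s+\lambda'(q-p)})$. This tends to zero because $\lambda'<N-1$. Hence, for large $j$, (17) implies $x=y$ throughout the burst. By (19), $\mathbb E\|x^k\|^2\ge ck^{-\alpha_\mu}$ at the end of each such burst. ∎

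## Appendix D. Proof of Theorem 3

*Part 1.* By (5),
$$\mathbb EW_{k+1}\le(1-\nu/k+C/k^2)\,\mathbb EW_k+Ck^{-N-1}.$$
As in [8], put $u_k=k^\nu\mathbb EW_k$. Then $u_{k+1}\le(1+C/k^2)u_k+Ck^{\nu-N-1}$, so $\mathbb EW_k=\mathcal O(k^{-\min\{\nu,N\}})$ when $\nu\ne N$. Therefore
$$\mathbb E\|e^k\|^2\le\bar\gamma_k\mathbb EV_k\le\underline\gamma_k^{1-N}\mathbb EW_k=\mathcal O\big(k^{N-1-\min\{\nu,N\}}\big).$$
For $\nu>N-1$, Lemma 2 gives a.s. convergence. If $\nu=N$, we first decrease $a$ slightly.

*Part 2.* In the construction of Appendix C, take
$$a=\frac{N\pi}{2r(r-1)},\qquad\mu=\frac\nu{2a}.$$
As $r\downarrow1$, we have $\mu\to0$, and by (13) both $\lambda$ and $\lambda'$ tend to $N-1-\nu>-1$. Fix $r\in(1,\min\{2,1+\varepsilon\}]$ so close to $1$ that $\mu\le1/2$, that $\lambda>\max\{-1,N-1-\nu-\varepsilon\}$, and that $\lambda,\lambda'$ have the sign of $N-1-\nu$. Fix $M$ by Lemma 4.

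Let $b_0=\max\{2/\mu,\,T/(r-1)\}$, so that $b_0\ge a$. Before the first burst, all agents use $b_0/k$. Burst $j$ starts at iteration $K_j$, with base $\tau=b_0/K_j$ and $n_j$ rounds. Afterwards, all agents use $\min\{\tau r^{-n_j},b_0/k\}$. The next burst starts only after this minimum has become $b_0/k$. The step sizes are thus nonincreasing, and their ratios are at most $r$.

We check the bounds in Assumption 1. In a burst with $n$ rounds, let $k_m$ be the first iteration of round $m$, and let $k_n$ be the first iteration after the burst. The numbers $\kappa_m=k_m\tau_m$ satisfy $b_0\le\kappa_0\le b_0+2$ and
$$(\kappa_m+T)/r\le\kappa_{m+1}\le(\kappa_m+T+1)/r .$$
Hence
$$\frac T{r-1}\le\kappa_m\le b_1:=\max\Big\{b_0+2,\frac{T+1}{r-1}\Big\}.$$
During round $m$, we have $\kappa_m/r\le k\gamma_i^k\le\kappa_m+T$, and $\kappa_m/r\ge a$ by (13). Outside the rounds, $T/(r-1)\le k\gamma_i^k\le b_0+2$. So Assumption 1 holds with this $a$ and with $b=b_1+T$.

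While the common step size is $b_0/k$ and $k$ is large, (18) gives
$$E_{k+1}\le(1-2/k)E_k+Nb_0^2/k^2,$$
where $E_k$ now denotes the conditional mean of $\|x^k\|^2$ given the history up to the end of the previous burst. Multiplying by $k(k-1)$ and summing gives $\limsup_kkE_k\le Nb_0^2$, uniformly over that history because $\Omega$ is bounded. We can therefore choose a deterministic $K_j$ so large that $E_{K_j}\le2Nb_0\tau$, $\tau\le\tau_*$ and $C_1\tau<1$, where $\tau_*$ and $C_1$ come from Lemma 5 with $B=4Nb_0$. Then (17) holds with $S=1$ and conditional probability at least $c_1/2$, whatever the value of $n_j$.

If $\nu<N-1$, then $\lambda>0$. Choose $n_j$ with $\tau r^{\lambda n_j}>N$. As in Appendix C, (F2) shows that a.s. $\|x^k\|_\infty=1$ infinitely often.

If $\nu>N-1$, then $\lambda'<0$, so (17) implies $x=y$ throughout the burst. The burst ends at an iteration $k\asymp r^{n_j}/\tau$, where
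$$\mathbb E\|x^k\|^2\ge\tfrac12c_1\tau r^{\lambda n_j}\ge c\,\tau^{1+\lambda}k^\lambda .$$
Since $\lambda>N-1-\nu-\varepsilon$, we can choose $n_j$ so large that $k^{\nu-N+1+\varepsilon}\,\mathbb E\|x^k\|^2\ge j$. ∎
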